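\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tP}{\widetilde P}
\newcommand{\Sym}{\operatorname{Sym}}

\title{\textbf{Quantum and Classical Gossip Have the Same Contraction Factor on Large Networks, down to $N^{-1/2+o(1)}$:\\ A Discrete Time Aldous Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ qudits can reach consensus by gossip, in which pairs of qudits are swapped independently, with prescribed probabilities and in a prescribed order.
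For a time-invariant generator, Aldous' spectral gap theorem reduces the spectral gap to that of an $N\times N$ matrix.
This paper proves a corresponding reduction for arbitrary gossip schedules on large networks.
Let $\sigma$ be the Euclidean contraction factor of a schedule acting on $N$ real numbers, and let $\sigma_Q$ be its Hilbert--Schmidt contraction factor on density matrices.
It is shown that if $N$ exceeds an absolute constant and $\sigma\ge N^{-1/2}\ln^{19}N$, then $\sigma_Q=\sigma$.
The topology, the order and number of the swaps, their probabilities and the dimension $d\ge2$ of the qudits are arbitrary.
The identity fails for $N=4$, and the exponent $1/2$ is optimal.
For $\sigma\ge N^{-o(1)}$, all Specht modules other than the trivial and the standard one contract by $\sigma^{2-o(1)}$.
The proof does not use the octopus inequality, and it reproves Aldous' theorem for large $N$.
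As an application, the optimal weight and convergence rate of odd--even quantum gossip are obtained in closed form for long paths and long even cycles.
\end{abstract}

\section{Introduction}

The speed of a linear consensus algorithm can be tuned in two ways.
One can optimize the weights of a fixed update \cite{XB}, or one can choose the order in which pairs of agents communicate \cite{LMMAY}.
The second choice can be very powerful. A suitable order even gives exact consensus in finite time when the number of agents is a power of two \cite{SLJJ}.

For quantum networks, Mazzarella, Sarlette and Ticozzi \cite{MST} defined consensus as invariance of the density matrix under permutations of the qudits, and reached it by pairwise swaps.
Convergence under switching interactions is established in \cite{MST,MTS,SDPJ}.
The general rate bound of \cite{MTS} is expressed through the weights of all $N!$ permutations.
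Jafarizadeh \cite{Jcont,Jdisc} optimized the rate for time-invariant weights.
That work rests on Aldous' conjecture, proved by Caputo, Liggett and Richthammer \cite{CLR} with their octopus inequality.
The theorem says that the spectral gap of a weighted sum of transpositions is attained in the Specht module of the partition $(N-1,1)$, which is the module of classical consensus.

The recent refinements of this theorem by Alon and Kozma \cite{AK}, Hermon, Kozma and Salez \cite{HKS} and Alon \cite{Alon} also concern a single generator, and they work with its Dirichlet form.
A schedule is an ordered product of noncommuting operators, each of which involves a single edge, so these methods do not apply to it directly.
The best studied schedule is the Thorp shuffle, whose mixing time was bounded by Morris \cite{Morris} and recently determined up to a constant factor in \cite{OAI}.
We know of no earlier exact result for general schedules.

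In this paper we prove such a result.
Let $\sigma$ and $\sigma_Q$ be the classical and the quantum contraction factor of a finite sequence of independent pairwise swaps.
Theorem~\ref{thm:main} states that for $N$ larger than an absolute constant, and for qudits of any dimension $d\ge2$,
\[
\sigma\ \le\ \sigma_Q\ \le\ \max\{\sigma,\ N^{-1/2}\ln^{19}N\}.
\]
Above this threshold, optimizing the contraction of a quantum gossip protocol is therefore exactly a classical problem with $N\times N$ matrices.
Both restrictions are needed.
For $N=4$ the identity $\sigma_Q=\sigma$ fails with $\sigma$ arbitrarily close to one.
For $N\ge4$ a power of two it can fail at every value $\sigma\le\frac13N^{-1/2}$.
Theorem~\ref{thm:second} adds that for large $N$ and $\sigma\ge N^{-o(1)}$, the remaining modes decay with nearly twice the classical exponent.

The proof sorts the partitions of $N$ by the number $k$ of boxes below the first row.
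For small $k$ we compare $k$ swapped tokens with $k$ independent ones, as in \cite[Chapter~VIII]{Liggett}.
The error is governed by one nonnegative matrix indexed by pairs of vertices, and an entropy estimate bounds its norm independently of the length of the schedule.
For large $k$ we extract from the schedule a random matching whose pairs are exchanged by independent fair coins. This use of collisions goes back to Morris \cite{Morris}.
Negative dependence \cite{BBL,PP} shows that the matching crosses each large cut with exponentially high probability, and we amplify this to a nearly exponential decay in $k$.

Section~\ref{sec:prelim} collects the results that we quote.
Section~\ref{sec:classical} treats classical schedules.
Section~\ref{sec:quantum} states and proves the two theorems.
Section~\ref{sec:opt} applies them to optimization and gives the examples of sharpness, and Section~\ref{sec:concl} concludes.

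\section{Preliminaries}\label{sec:prelim}

Throughout, $V=\{1,\dots,N\}$ with $N\ge4$, $L=\ln N$ and $J=\one\one^\top/N$.
The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $r(\cdot)$ is the spectral radius.
The letters $C,c$ denote positive absolute constants, which may change from line to line.

\subsection{Nonnegative Matrices \& Graphs}

If $0\le A\le B$ entrywise, then $r(A)\le r(B)$.
If $A\ge0$ and $A\psi\le s\psi$ for a positive vector $\psi$, then $r(A)\le s$.
In particular, $r(A)$ is at most the largest column sum of $A$.
Also $r(AB)=r(BA)$, even for rectangular matrices \cite{HJ}.
If $H$ is doubly stochastic, then $\|H\|=1$ and
\begin{equation}\label{eq:split}
\|Hv\|^2\le\|H-J\|^2\|v\|^2+\|v\|_1^2/N .
\end{equation}

We use Cheeger's inequality in the following form \cite{LP}.
Let $A$ be a symmetric stochastic matrix on a set $W$, with diagonal entries at least $1/2$.
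Suppose that $\sum_{x\in U,\,y\notin U}A(x,y)\ge h|U|$ whenever $|U|\le|W|/2$. Then
\begin{equation}\label{eq:cheeger}
\bigl|A^\ell(x,y)-1/|W|\bigr|\le(1-h^2/2)^\ell .
\end{equation}

\subsection{Permutation Modules \& Specht Modules}

The Specht modules $S^\lambda$, $\lambda\vdash N$, are the irreducible representations of $S_N$.
We take them to be real and orthogonal.

\begin{definition}[Level]
The level of $\lambda\vdash N$ is $N-\lambda_1$.
\end{definition}

Level $0$ consists of $(N)$, and level $1$ consists of $(N-1,1)$.
Let $\Omega_k\subset V^k$ be the set of $k$-tuples with distinct entries.
Functions on $\Omega_k$ are extended by zero to $V^k$.
By Young's rule \cite{Sagan}, $S^\lambda$ occurs in $\R^{\Omega_k}$ if and only if its level is at most $k$.
Summation over one coordinate is an equivariant map from $\R^{\Omega_k}$ to $\R^{\Omega_{k-1}}$, so it annihilates every module of level $k$.
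Hence, as in \cite[Lemma~5.1]{Alon},
\begin{equation}\label{eq:embed}
\text{a Specht module of level $k$ embeds in }\R^{\Omega_k}\cap(\one^\perp)^{\otimes k}.
\end{equation}

By the branching rule \cite{Sagan}, the restriction of $S^\lambda$ to the symmetric group $\Sym(V_0)$ of a subset $V_0$ contains only modules $S^\mu$ with $\mu_1\le\lambda_1$.
For $\mu\vdash n$, the sum of all transpositions acts on $S^\mu$ as the scalar $\sum_{(i,j)\in\mu}(j-i)$ \cite{DS}, which is at most $n(\mu_1-1)/2$.
Thus for $v\in S^\mu$, with the sum over ordered pairs,
\begin{equation}\label{eq:content}
\sum_{x\ne y}\|v-(x\,y)v\|^2\ge 2n(n-\mu_1)\|v\|^2 .
\end{equation}

\subsection{Negative Dependence}

\begin{lemma}[\cite{BBL,PP}]\label{lem:PP}
Let $\pi$ be a product of independent factors, each equal either to a fixed transposition or to the identity.
Let $U\subset V$ be nonempty, and let $h$ be a function on subsets of $V$ with $|h(A)-h(B)|\le|A\triangle B|$.
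Then for $s>0$,
\[
\PP\bigl(h(\pi U)\le\E h(\pi U)-s\bigr)\le\exp\bigl(-s^2/(8|U|)\bigr).
\]
\end{lemma}

Indeed, a point mass is strongly Rayleigh, and each factor preserves this property \cite[Theorem~4.20]{BBL}.
The bound is the concentration inequality for homogeneous strongly Rayleigh measures \cite[Theorem~3.1]{PP}.

\section{Classical Discrete Time Consensus with a Schedule}\label{sec:classical}

\begin{definition}[Schedule]
A schedule is a finite sequence $(e_t,p_t)_{t=1}^m$, where $e_t=\{a_t,b_t\}$ is a pair of distinct vertices and $p_t\in[0,1]$.
\end{definition}

Let $\tau_t$ be the transposition of $e_t$.
At step $t$, the classical algorithm multiplies the vector of states by $W_t=(1-p_t)I+p_t\tau_t$.
Simultaneous updates on disjoint edges are included, since they can be listed in any order.
With $P=W_1\cdots W_m$, the whole schedule multiplies the vector of states by $P^\top$. Its \emph{contraction factor} is
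\[
\sigma=\|P-J\|.
\]

Place a token on each vertex, and at step $t$ exchange the tokens on $e_t$ with probability $p_t$, independently of the other steps.
Let $\pi_t x$ be the position after step $t$ of the token that started at $x$, and put $\pi=\pi_m$.
Then $P(x,y)=\PP(\pi x=y)$.
Define $T=\E\pi\in\R[S_N]$, and let $\|T\|_\lambda$ be its norm on $S^\lambda$.
We have $\sigma=\|T\|_{(N-1,1)}$, and we put
\[
\beta=\max\{\|T\|_\lambda:\ \lambda\text{ has level at least }2\}.
\]

Two operations on schedules will be used.

\emph{Reduction of weights.}
If $p_t>1/2$, write $(1-p_t)+p_t\tau_t=\tau_t\bigl(p_t+(1-p_t)\tau_t\bigr)$.
Moving the extracted transpositions to the left only conjugates the later ones.
So $T=gT'$, where $g\in S_N$ and $T'$ comes from a schedule with all weights at most $1/2$.
This changes none of the norms $\|T\|_\lambda$.
In the rest of this section, and in Sections \ref{sec:low} and \ref{sec:high}, we assume that $p_t\le1/2$.

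\emph{Alternating powers.}
The reversed schedule gives the adjoint $T^*=\E\pi^{-1}$.
The $j$-th alternating power consists of $j$ runs of the schedule, alternately forward and reversed.
By the singular value decomposition, its norm on $S^\lambda$ is $\|T\|_\lambda^j$.
Its parameters are therefore $\sigma^j$ and $\beta^j$.

\medskip
We need one estimate for a single token.
Let $Q_t=W_{t+1}\cdots W_m$. For $z\in e_t$ define the probability vectors
\[
\gamma_{t,z}(x)=\PP(\pi_{t-1}x=z),\qquad \delta_{t,z}(y)=Q_t(z,y).
\]
With all operations entrywise and $0/0=0$, put
\[
\gamma_t=\gamma_{t,a_t}+\gamma_{t,b_t},\quad
\delta_t=\max\{\delta_{t,a_t},\delta_{t,b_t}\},\quad
\alpha_t=|\delta_{t,a_t}-\delta_{t,b_t}|,\quad
\varphi_t=\alpha_t^2/\delta_t .
\]
Note that $\|\gamma_t\|_1=2$ and $\|\delta_t\|_1\le2$.
Finally, put $w_t=p_t(1-p_t)$ and $\tP=(P+J)/2$.

\begin{lemma}\label{lem:entropy}
For all $x,y\in V$, all steps $t$ and all $z\in e_t$,
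\begin{gather}
\gamma_{t,z}(x)\,\delta_{t,z}(y)\le2P(x,y)\le4\tP(x,y),\label{eq:through}\\
\sum_t w_t\,\gamma_t(x)\,\varphi_t(y)\le4L\,\tP(x,y).\label{eq:entropy}
\end{gather}
\end{lemma}

\begin{proof}
The token from $x$ may reach $z$, stay there at step $t$, and then go to $y$.
Since $1-p_t\ge1/2$, this gives \eqref{eq:through}.

The process $A_t=Q_t(\pi_tx,y)$ is a martingale with $A_0=P(x,y)$ and $A_m\in\{0,1\}$.
Let $h(u)=u\ln u$.
If $\pi_{t-1}x\notin e_t$, then $A_t=A_{t-1}$.
Otherwise, which happens with probability $\gamma_t(x)$, the variable $A_t$ lies in $[0,\delta_t(y)]$ and has conditional variance $w_t\alpha_t(y)^2$.
On this interval $h''\ge1/\delta_t(y)$, so the conditional mean of $h(A_t)-h(A_{t-1})$ is at least $w_t\varphi_t(y)/2$.
Summing over $t$ bounds the left side of \eqref{eq:entropy} by $-2h(P(x,y))$.
It remains to use $-h(u)=Lu+u\ln\frac1{Nu}\le Lu+1/N$ and $L\ge1$.
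\end{proof}

\section{Discrete Time Quantum Consensus}\label{sec:quantum}

\subsection{Evolution of the Quantum Network}

Let each vertex hold a qudit of dimension $d\ge2$, and let $U_g$ be the unitary that permutes the qudits according to $g\in S_N$.
A schedule acts on the density matrix by the gossip update of \cite{MST},
\begin{equation}\label{eq:update}
\rho(t)=(1-p_t)\rho(t-1)+p_t\,U_{\tau_t}\rho(t-1)U_{\tau_t}^\dagger .
\end{equation}
Thus $\rho(m)=\Phi(\rho(0))$, where $\Phi(\rho)=\E\,U_\pi\rho U_\pi^\dagger$.
The consensus state is $\rho^*=\Phi_*(\rho(0))$, where $\Phi_*(\rho)=\frac1{N!}\sum_gU_g\rho U_g^\dagger$.
The \emph{quantum contraction factor} $\sigma_Q$ is the least number such that
\[
\|\rho(m)-\rho^*\|_{\rm HS}\le\sigma_Q\,\|\rho(0)-\rho^*\|_{\rm HS}
\]
for all initial states, where HS denotes the Hilbert--Schmidt norm.

Every Hermitian $X$ with $\Phi_*(X)=0$ is a multiple of some $\rho(0)-\rho^*$, so $\sigma_Q=\|\Phi-\Phi_*\|$.
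The Hermitian matrices form the $S_N$-module $(\R^{d^2})^{\otimes N}$, which contains $S^\lambda$ exactly when $\lambda$ has at most $d^2$ rows \cite{Jdisc,Sagan}.
Therefore
\begin{equation}\label{eq:sigmaQ}
\sigma_Q=\max\{\|T\|_\lambda:\ \lambda\ne(N),\ \lambda\text{ has at most $d^2$ rows}\},
\end{equation}
and in particular $\sigma\le\sigma_Q\le\max\{\sigma,\beta\}$.
Put $\varepsilon_N=N^{-1/2}\ln^{19}N$.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ such that every schedule on $N\ge N_0$ vertices satisfies
\[
\beta\le\max\{\sigma,\varepsilon_N\}.
\]
In particular, if $\sigma\ge\varepsilon_N$, then $\sigma_Q=\sigma$ for every $d\ge2$.
\end{theorem}

\begin{theorem}\label{thm:second}
For every integer $n\ge3$ there is $N_1(n)$ such that every schedule on $N\ge N_1(n)$ vertices with $\sigma\ge N^{-1/(4n)}$ satisfies $\beta\le\sigma^{2-2/n}$.
\end{theorem}

\subsection{Specht Modules of Low Level}\label{sec:low}

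We first compare $k$ tokens with $k$ independent tokens.
The next identity and its consequence \eqref{eq:negcor} are discrete versions of the comparison in \cite[Chapter~VIII]{Liggett}.

\begin{lemma}\label{lem:duhamel}
For $f:V^k\to\R$ and $x\in\Omega_k$,
\begin{equation}\label{eq:duhamel}
\E f(\pi x)=(P^{\otimes k}f)(x)-\sum_{i<j}\sum_tw_t\,
\E\Bigl[\one\{\pi_{t-1}\{x_i,x_j\}=e_t\}\,(D_t^{ij}f)(\pi_{t-1}x)\Bigr],
\end{equation}
where, with $\Delta_t=\delta_{t,a_t}-\delta_{t,b_t}$,
\[
(D_t^{ij}f)(z)=\sum_{y\in V^k}\Delta_t(y_i)\Delta_t(y_j)\prod_{l\ne i,j}Q_t(z_l,y_l)\,f(y).
\]
\end{lemma}

\begin{proof}
Put $F_t=Q_t^{\otimes k}f$, and write $f(\pi x)-F_0(x)$ as the sum of the increments $F_t(\pi_tx)-F_{t-1}(\pi_{t-1}x)$.
The value $F_{t-1}(z)$ is the mean of $F_t$ when each coordinate of $z$ in $e_t$ crosses that edge independently with probability $p_t$.
So an increment has conditional mean zero unless two tokens $i,j$ occupy $e_t=\{a,b\}$.
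In that case, showing only these two coordinates, its conditional mean is
\[
w_t\bigl[F_t(a,b)+F_t(b,a)-F_t(a,a)-F_t(b,b)\bigr]=-w_tD_t^{ij}f.\qedhere
\]
\end{proof}

For $k=2$ and $f=u\otimes u$ we have $D_t^{12}f=\langle\Delta_t,u\rangle^2\ge0$. Hence
\begin{equation}\label{eq:negcor}
\E[u(\pi x)u(\pi x')]\le(Pu)(x)\,(Pu)(x')\qquad(x\ne x').
\end{equation}
Put $\Gamma_t=\gamma_{t,a_t}\otimes\gamma_{t,b_t}+\gamma_{t,b_t}\otimes\gamma_{t,a_t}$.
Apply \eqref{eq:negcor} to the first $t-1$ steps, with $u=s\one_{a_t}+s^{-1}\one_{b_t}$, and take the infimum over $s>0$. This gives
\begin{equation}\label{eq:meet}
\PP(\pi_{t-1}\{x,x'\}=e_t)\le\Gamma_t(x,x')+2\Bigl(\prod_{z\in e_t}\gamma_{t,z}(x)\gamma_{t,z}(x')\Bigr)^{1/2}\le2\Gamma_t(x,x').
\end{equation}
The interaction between tokens is thus controlled by the nonnegative $N^2\times N^2$ matrix
\[
K=\sum_tw_t\,\Gamma_t\,(\alpha_t\otimes\alpha_t)^\top .
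\]

\begin{lemma}\label{lem:low}
If $\lambda$ has level $k$, then $\|T\|_\lambda\le\sigma^k+k^2\|K\|$.
\end{lemma}

\begin{proof}
Let $f,g$ be unit vectors in the copy \eqref{eq:embed} of $S^\lambda$.
Multiply \eqref{eq:duhamel} by $g(x)$ and sum over $x$.
The left side becomes $\langle g,T^*f\rangle$.
The first term on the right is at most $\sigma^k$ in absolute value, because $f\in(\one^\perp)^{\otimes k}$.

Fix $i<j$.
Let $G(x_i,x_j)$ and $F(y_i,y_j)$ be the Euclidean norms of $g$ and $f$ over the other $k-2$ coordinates, so that $\|G\|=\|F\|=1$.
For fixed $t$, $\pi_{t-1}$, $x_i,x_j,y_i,y_j$, the sum over the other coordinates is a bilinear form with matrix $\prod_{l\ne i,j}Q_t(\pi_{t-1}x_l,y_l)$.
This matrix is doubly stochastic, so the sum is at most $G(x_i,x_j)F(y_i,y_j)$ in absolute value.
By \eqref{eq:meet}, the pair $i<j$ contributes at most $2\langle G,KF\rangle\le2\|K\|$.
\end{proof}

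\begin{proposition}\label{prop:K}
Let $\max\{\sigma,N^{-1/2}\}\le\eta\le1$, and let $n\ge1$ be an integer. Then $\|K\|\le CL\,\Theta_n(\eta)$, where
\[
\Theta_n(\eta)=\min\bigl\{\eta^{2-1/n}+N^{-1/(2n)},\ \ \eta^{5/4}+\eta^{1/2}N^{-1/4}\bigr\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: an entrywise bound.}
Since $\alpha_t^2=\varphi_t\delta_t$,
\[
\alpha_t(y)\alpha_t(y')\le\tfrac12\bigl[\varphi_t(y)\delta_t(y')+\varphi_t(y')\delta_t(y)\bigr].
\]
We have $\delta_t(y')=\delta_{t,z}(y')$ for some $z\in e_t$, and each of the two terms of $\Gamma_t$ has a factor $\gamma_{t,z}$.
So \eqref{eq:through} gives
\[
\Gamma_t(x,x')\,\delta_t(y')\le4\tP(x,y')\gamma_t(x')+4\tP(x',y')\gamma_t(x).
\]
Multiply by $w_t\varphi_t(y)$, sum over $t$ using \eqref{eq:entropy}, and do the same with $y,y'$ exchanged.
The result is the entrywise inequality
\begin{equation}\label{eq:dom}
K\le16L\,\widehat P,\qquad \widehat P(xx',yy')=\tP(x,y)\tP(x',y')+\tP(x,y')\tP(x',y).
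\end{equation}

\emph{Step 2: a matrix indexed by steps.}
Steps with $\alpha_t=0$ contribute nothing to $K$ and are omitted below.
For a set $I$ of steps, let $K_I$ be the part of the sum $K$ with $t\in I$.
In $\|K_I\|^{2n}=r\bigl((K_IK_I^\top)^n\bigr)$, bound every factor except the first by \eqref{eq:dom}.
We have $\widehat P(u\otimes u)=2\tP u\otimes\tP u$, and likewise for the transposes.
With $H=(\tP\tP^\top)^{n-1}\tP$, we obtain
\begin{equation}\label{eq:cyclic}
\|K_I\|^{2n}\le(32L)^{2n-1}\,r\Bigl(\sum_{t\in I}w_t\Gamma_t(H\alpha_t\otimes H\alpha_t)^\top\Bigr)=2(32L)^{2n-1}\,r(BD).
\end{equation}
Here $D=\operatorname{diag}(w_t)_{t\in I}$, and $B$ is the $I\times I$ matrix
\[
B(s,t)=\langle\gamma_{t,a_t},H\alpha_s\rangle\,\langle\gamma_{t,b_t},H\alpha_s\rangle .
\]

Summing \eqref{eq:entropy} over $x$ gives $\sum_sw_s\varphi_s(y)\le2L$.
By the Cauchy--Schwarz inequality, $\langle v,\alpha_s\rangle^2\le2\sum_yv(y)^2\varphi_s(y)$.
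Hence $\sum_sw_s\langle v,\alpha_s\rangle^2\le4L\|v\|^2$ for every $v$.
Applying this, and Cauchy--Schwarz again, to the column sums of $DB$ yields
\begin{equation}\label{eq:col}
r(BD)\le4L\max_{t\in I}\|H^\top\gamma_{t,a_t}\|\,\|H^\top\gamma_{t,b_t}\|.
\end{equation}
By \eqref{eq:split}, the maximum is at most $\eta^{4n-2}+1/N$.
Taking all steps in $I$ proves the first bound in $\Theta_n$.

\emph{Step 3: the second bound.}
Use \eqref{eq:cyclic} with $n=1$, so that $H=\tP$, and split the steps into two classes.

Let $I$ consist of the steps with $\|\delta_t\|_\infty>\eta^{1/2}$.
For such a step there are $z\in e_t$ and $y$ with $\delta_{t,z}(y)>\eta^{1/2}$.
By \eqref{eq:through}, $\gamma_{t,z}\le2\eta^{-1/2}P(\cdot,y)$.
By \eqref{eq:split}, $\|P(\cdot,y)\|^2\le2\eta^2$.
Hence $\|\gamma_{t,z}\|^2\le8\eta$ and $\|H^\top\gamma_{t,z}\|^2\le8\eta^3+1/N$.
The other endpoint $z'$ satisfies $\|H^\top\gamma_{t,z'}\|^2\le2\eta^2$.
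So \eqref{eq:col} gives
\begin{equation}\label{eq:class}
r(BD)\le CL\bigl(\eta^{5/2}+\eta N^{-1/2}\bigr).
\end{equation}

Now let $I$ consist of the other steps, and put $\psi_t=\|\varphi_t\|_1>0$.
For $s\in I$ we have $\|\alpha_s\|^2\le\eta^{1/2}\psi_s$ and $\|\alpha_s\|_1^2\le2\psi_s$.
By \eqref{eq:split}, the vector $v=H\alpha_s$ satisfies $\|v\|^2\le(\eta^{5/2}+2/N)\psi_s$.
By Jensen's inequality, $B(s,t)\le\frac12\sum_x\gamma_t(x)v(x)^2$.
Summing \eqref{eq:entropy} over $y$ gives $\sum_tw_t\gamma_t(x)\psi_t\le4L$. Therefore
\[
\sum_{t\in I}B(s,t)w_t\psi_t\le2L\|v\|^2\le2L(\eta^{5/2}+2/N)\,\psi_s .
\]
Since $1/N\le\eta N^{-1/2}$, the bound \eqref{eq:class} holds for this class as well.
Insert it in \eqref{eq:cyclic} and add the norms of the two parts of $K$.
\end{proof}

\subsection{Specht Modules of High Level}\label{sec:high}

\begin{proposition}\label{prop:high}
Let $N\ge C$ and $0<a\le1$, and suppose that $\sigma\le N^{-a}$.
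Then $\|T\|_\lambda\le1/N$ for every $\lambda$ of level at least $CL^4/a$.
\end{proposition}

In the next three lemmas, $N$ is large and the schedule consists of two consecutive parts, each with contraction factor at most $N^{-2}$.
Their matrices $P'$ and $P''$ then have all entries within $N^{-2}$ of $1/N$.

We generate the swaps as follows.
Step $t$ is \emph{active} with probability $2p_t$, and an active step swaps according to a fair coin.
An active step of the first part is \emph{initial} if it is the first active step at one of its two vertices.
All tokens start out single.
When an initial step involves two single tokens, they become partners for the rest of the schedule.
Let $\M$ be the matching on $V$ formed by the final positions of the pairs of partners.
Write $\tau_e$ for the transposition of a pair $e$, and put
\[
\Pi_\M=\prod_{e\in\M}\tfrac12(1+\tau_e).
\]

Flipping the coin of a pairing step exchanges the later trajectories of the two partners.
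It changes neither the set of pairing steps nor $\M$, and it multiplies $\pi$ on the left by the corresponding $\tau_e$.
These flips preserve probabilities, so averaging over them gives $T=\E[\Pi_\M\pi]$.
In every orthogonal representation we therefore have
\begin{equation}\label{eq:matching}
\|T^*f\|^2\le\E\|\Pi_\M f\|^2 .
\end{equation}

Let $\operatorname{cut}(U)$ be the number of edges of $\M$ with exactly one endpoint in $U$.

\begin{lemma}\label{lem:cut}
There are absolute constants $C_1,c_1>0$ such that every $U\subset V$ with $1\le|U|\le N/2$ satisfies
$\PP(\operatorname{cut}(U)<|U|/400)\le C_1e^{-c_1|U|}$.
\end{lemma}

\begin{proof}
We first show that $\M$ is large.
The probability that no active step of the first part touches a given set $A$ is
\[
\prod_{t:\,e_t\cap A\ne\emptyset}(1-2p_t)\le\prod_{x\in A}\ \prod_{t:\,x\in e_t}(1-p_t)\le\prod_{x\in A}P'(x,x)\le(2/N)^{|A|},
\]
where $t$ runs over the first part and we used $1-2p\le(1-p)^2$.
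So, except with probability $2^N(2/N)^{N/2}\le e^{-N}$, at least $N/2$ vertices are touched.
There are then at least $N/4$ initial steps.

Condition on such a set of active steps, and on the coins of the non-initial steps.
Each of the two outputs of an initial step now leads deterministically either to an input of a later initial step, called its child, or to the end of the first part.
Each initial step has a \emph{fresh} input, at a vertex with no earlier active step, and no such route leads to it.
Hence the initial steps form a forest in which each node has at most two children.
Either at least $N/12$ nodes are roots, or at least $N/12$ nodes have a child.

Every root is a pairing step.
For each node with a child, fix one child and one fresh input.
Call the node lucky if its coin sends the token on that input to that child.
These events are independent and have probability $1/2$.
If a lucky node is not a pairing step, then its fresh token is still single when it meets the fresh token of the child, so the child is a pairing step.
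Thus $|\M|$ is at least half the number of lucky nodes.
By Hoeffding's inequality, $|\M|\ge N/100$ except with probability $Ce^{-cN}$.

Now condition on the whole first part, and suppose that $|\M|\ge N/100$.
Let $\M'$ be the matching formed by the positions of the partners at the end of the first part.
Let $\pi''$ be the permutation of the second part.
Then $\operatorname{cut}(U)$ counts the edges of $\M'$ with exactly one endpoint in $X=(\pi'')^{-1}U$.
Each $q_x=\PP(x\in X)$ lies between $(1-1/N)|U|/N$ and $(1+1/N)|U|/N$.
By \eqref{eq:negcor} with $u=\one_U$, an edge $\{x,x'\}$ of $\M'$ is counted with probability at least
\[
q_x(1-q_{x'})+q_{x'}(1-q_x)\ge|U|/(2N).
\]
So the conditional mean of $\operatorname{cut}(U)$ is at least $|U|/200$.
Apply Lemma~\ref{lem:PP} to $(\pi'')^{-1}$ with $s=|U|/400$.
\end{proof}

For a vector $v$ in an orthogonal representation of $S_N$, put
\[
\mathcal E_\M(v)=\sum_{e\in\M}\|v-\tau_ev\|^2 .
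\]
Let $1\le k<N$.
Call $v$ \emph{$k$-admissible} if there is $V_0\subset V$ with $|V\setminus V_0|\le k/4$ such that $v$ lies in a sum of Specht modules $S^\mu$ of $\Sym(V_0)$ with $\mu_1\le N-k$.

\begin{lemma}\label{lem:energy}
There is an absolute constant $c_2>0$ such that every fixed $k$-admissible unit vector $v$ satisfies
\[
\PP\bigl(\mathcal E_\M(v)<c_2k/L^2\bigr)\le2C_1e^{-c_1k/4}.
\]
\end{lemma}

\begin{proof}
Suppose that this event, $\mathcal A$, has larger probability.
Put $R(x,y)=\PP(\{x,y\}\in\M\mid\mathcal A)$, and write $R(U,U')$ for the sum of $R$ over $U\times U'$.
The matrix $R$ is symmetric with row sums at most one.
By Lemma~\ref{lem:cut}, with $\kappa=1/800$,
\begin{equation}\label{eq:expand}
R(U,V\setminus U)\ge\kappa|U|\qquad\text{whenever }k/4\le|U|\le N/2 .
\end{equation}

We pass to an expander by the usual pruning.
Let $Y$ be a largest set, possibly empty, with $|Y|\le N/2$ and $R(Y,V\setminus Y)\le\kappa|Y|/2$.
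By \eqref{eq:expand}, $|Y|<k/4$. Put $W=V\setminus Y$.
We claim that $R(U,W\setminus U)\ge\kappa|U|/2$ for all $U\subset W$ with $|U|\le|W|/2$.
If $U$ violates this, then $R(Y\cup U,W\setminus U)\le\kappa|Y\cup U|/2$, and maximality gives $|Y\cup U|>N/2$.
Then $3N/8\le|W\setminus U|<N/2$.
So the same cut is at most $5\kappa N/16$, and by \eqref{eq:expand} at least $3\kappa N/8$.
This contradiction proves the claim.

Consider the random walk on $W$ that moves from $x$ to $y\ne x$ with probability $R(x,y)/2$, and otherwise stays.
By \eqref{eq:cheeger} there is $\ell\le CL$ for which all $\ell$-step transition probabilities are at least $1/(2|W|)$.
Put $\xi(x,y)=\|v-(x\,y)v\|$ and $\xi(x,x)=0$.
We use the path comparison of \cite{DSC}.
After loops are erased from a path $x_0,\dots,x_\ell$, the transposition of its endpoints is a product of the transpositions of its edges, each used at most twice.
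Hence $\xi(x_0,x_\ell)^2\le4\ell\sum_i\xi(x_{i-1},x_i)^2$.
Averaging over the stationary walk gives
\[
\frac1{2|W|^2}\sum_{x,y\in W}\xi(x,y)^2\le\frac{4\ell^2}{|W|}\,\E[\mathcal E_\M(v)\mid\mathcal A].
\]

On the other hand, $|W\cap V_0|\ge N-k/2$.
The branching rule and \eqref{eq:content}, applied to $\Sym(W\cap V_0)$, give $\sum_{x,y\in W}\xi(x,y)^2\ge Nk/2$.
Thus $\E[\mathcal E_\M(v)\mid\mathcal A]\ge k/(16\ell^2)$.
For small $c_2$ this contradicts the definition of $\mathcal A$.
\end{proof}

Large energy alone shows only that $\Pi_\M$ removes a small part of a vector.
The failure probability in Lemma~\ref{lem:energy} is small enough to treat exponentially many vectors at once, which allows the gain to be repeated.

\begin{lemma}\label{lem:amplify}
If $\lambda$ has level $k\ge1$, then $\|T\|_\lambda\le C\exp(-ck/L^3)$.
\end{lemma}

\begin{proof}
Let $f$ be a unit vector in a copy of $S^\lambda$ in $\R^{\Omega_k}$.
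For $j\le k$ and a set $e$ of one or two vertices, let $\chi_{j,e}$ be multiplication by $\one\{x_j\in e\}$.
Put $E_{j,e}=\frac12(1+\tau_e)\chi_{j,e}$, where $\tau_e=1$ if $|e|=1$.
The two factors are commuting orthogonal projections, and both commute with $\Sym(V\setminus e)$.

Let $s_0=\lfloor c_3k/L\rfloor$, where $c_3=\min\{1/8,c_1/24\}$.
Let $\mathcal F_s$ be the set of vectors obtained from $f$ by applying $s$ operators $E_{j,e}$.
For $s\le s_0$ these vectors are $k$-admissible: take for $V_0$ the complement of the sets $e$ used, and apply the branching rule to $f$.
Their total number is at most $N^{3s_0}\le e^{c_1k/8}$, and they do not depend on $\M$.
By Lemma~\ref{lem:energy}, except with probability $2C_1e^{-c_1k/8}$,
\begin{equation}\label{eq:good}
\mathcal E_\M(g)\ge c_2kL^{-2}\|g\|^2\qquad\text{for all }g\in\mathcal F_0\cup\dots\cup\mathcal F_{s_0}.
\end{equation}

Fix $\M$ satisfying \eqref{eq:good}.
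Let $e$ run over its cells, meaning its edges and its unmatched vertices.
Let $g\in\mathcal F_s$ with $s<s_0$.
The function $(1-\tau_e)g$ vanishes on tuples with no coordinate in $e$. Therefore
\[
\sum_{j=1}^k\sum_e\|E_{j,e}g\|^2
=k\|g\|^2-\frac14\sum_e\sum_{j=1}^k\|\chi_{j,e}(1-\tau_e)g\|^2
\le k\|g\|^2-\frac14\mathcal E_\M(g).
\]
So for some $j$ we have $\sum_e\|E_{j,e}g\|^2\le(1-\theta)\|g\|^2$, where $\theta=c_2/(4L^2)$.
The projection $\Pi_\M$ commutes with $\chi_{j,e}$ and absorbs $\frac12(1+\tau_e)$. Hence
\[
\|\Pi_\M g\|^2=\sum_e\|\Pi_\M E_{j,e}g\|^2 .
\]
Downward induction on $s$ now gives $\|\Pi_\M g\|^2\le(1-\theta)^{s_0-s}\|g\|^2$ for all $g\in\mathcal F_s$.
Taking $s=0$ and using \eqref{eq:matching}, we obtain
$\|T^*f\|^2\le e^{-\theta s_0}+2C_1e^{-c_1k/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Let $j=\lceil2/a\rceil$.
The $2j$-th alternating power consists of two parts with contraction factor $\sigma^j\le N^{-2}$.
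Lemma~\ref{lem:amplify} gives $\|T\|_\lambda^{2j}\le C\exp(-ck/L^3)$.
This is at most $N^{-2j}$ once $k\ge CL^4/a$.
\end{proof}

\subsection{Proofs of the Theorems}

Let $N$ be large, and suppose that $\max\{\sigma,N^{-1/2}\}\le\eta\le N^{-a}$ with $a>0$.
Reduce the weights to at most $1/2$.
Use Lemma~\ref{lem:low} and Proposition~\ref{prop:K} for the levels $2\le k<CL^4/a$, and Proposition~\ref{prop:high} for the higher levels.
Since $\sigma^k$ and $1/N$ are at most $\eta^2\le\Theta_n(\eta)$, we obtain
\begin{equation}\label{eq:all}
\beta\le Ca^{-2}L^9\,\Theta_n(\eta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
The case $\sigma=1$ is trivial.
Otherwise let $j\ge1$ be the largest integer with $\eta:=\sigma^j\ge N^{-1/(4n)}$.
Then $\eta^2\le\sigma^{j+1}<N^{-1/(4n)}$, so \eqref{eq:all} applies to the $j$-th alternating power with $a=1/(8n)$.
As $N^{-1/(2n)}\le\eta^2$, it gives
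\[
\beta^j\le Cn^2L^9\eta^{2-1/n}\le Cn^2L^9N^{-1/(8n^2)}\,\eta^{2-2/n}.
\]
For $N\ge N_1(n)$ the right side is at most $\eta^{2-2/n}$. Take $j$-th roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N_0\ge N_1(3)$.
If $\sigma\ge N^{-1/12}$, then $\beta\le\sigma^{4/3}\le\sigma$ by Theorem~\ref{thm:second}.
Otherwise put $\eta=\max\{\sigma,\varepsilon_N\}$, which is at most $N^{-1/12}$ for large $N$.
By \eqref{eq:all},
\[
\beta/\eta\le CL^9\bigl(\eta^{1/4}+\eta^{-1/2}N^{-1/4}\bigr)\le CL^9\bigl(N^{-1/48}+L^{-19/2}\bigr).
\]
This is at most one for large $N$.
The statement about $\sigma_Q$ follows from \eqref{eq:sigmaQ}.
\end{proof}

The inequality $\beta\le\max\{\sigma,\varepsilon_N\}$ is preserved under limits in $\R[S_N]$.
Also $e^{-s(1-\tau)}=(1-p)+p\tau$ with $p=(1-e^{-2s})/2$.
By the Lie product formula, Theorem~\ref{thm:main} therefore holds for the propagator of the switching master equation
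\[
\dot\rho=\sum_eu_e(t)\bigl(U_{\tau_e}\rho U_{\tau_e}^\dagger-\rho\bigr),
\]
with arbitrary piecewise constant rates $u_e(t)\ge0$.
For constant rates and a short time interval, this is the theorem of \cite{CLR} for $N\ge N_0$.

\section{Optimization of the Convergence Rate}\label{sec:opt}

\subsection{Reduction to the Classical Problem}

Consider any class of schedules on $N\ge N_0$ vertices, for example those with a given topology and a given number of steps or parallel rounds.
Suppose that the infimum of $\sigma$ over the class is at least $\varepsilon_N$.
By Theorem~\ref{thm:main}, the classical and the quantum problem then have the same optimal value and the same optimal schedules, for every $d\ge2$.
In all other cases both optimal values are at most $\varepsilon_N$.

When a schedule is repeated periodically, its asymptotic rate per period is the Second Largest Eigenvalue Modulus (SLEM).
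The classical and quantum values are $r_C=r(P-J)$ and $r_Q=r(\Phi-\Phi_*)\ge r_C$.
They agree under a classical condition on the transient behaviour of $P$.

\begin{corollary}\label{cor:slem}
Let $N\ge N_0$ and $d\ge2$. Then $r_Q=r_C$ in each of the following cases.
\begin{enumerate}
\item[(a)] $r_C\ge\varepsilon_N$ and $P$ is normal, as it is when the schedule equals its reverse.
\item[(b)] For some $j\ge1$, both $r_C^j\ge N^{-1/12}$ and $\|P^j-J\|\le r_C^{3j/4}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $r_Q\le\sigma_Q=\sigma=r_C$.
In case (b), $\|P^j-J\|\ge r_C^j\ge N^{-1/12}$.
Theorem~\ref{thm:second} with $n=3$, applied to $j$ periods, gives $\|T^j\|_\lambda\le\|P^j-J\|^{4/3}\le r_C^j$ at every level $k\ge2$.
So the spectral radius of $T$ on these modules is at most $r_C$.
\end{proof}

\subsection{Cycle and Path Topologies}

One period of \emph{odd--even gossip} on a path or an even cycle updates the odd edges and then the even edges, all with the same weight $p\in[0,1]$.
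The classical optimization is Young's analysis of successive over-relaxation \cite{Young}.
Corollary~\ref{cor:slem} transfers it to qudits.

\begin{corollary}\label{cor:ring}
For all sufficiently large $N$ and all $d\ge2$, the quantum SLEM of odd--even gossip is minimized by the unique weight $p^*$ given in Table~\ref{tab}, with the value shown there.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|}\hline
Topology & Optimal weight $p^*$ & Optimal SLEM per period\\\hline
Cycle, $N$ even & $\dfrac1{1+\sin(2\pi/N)}$ & $\dfrac{1-\sin(2\pi/N)}{1+\sin(2\pi/N)}$\\\hline
Path & $\dfrac1{1+\sin(\pi/N)}$ & $\dfrac{1-\sin(\pi/N)}{1+\sin(\pi/N)}$\\\hline
\end{tabular}
\caption{Optimal odd--even quantum gossip for large $N$.}\label{tab}
\end{table}

\begin{proof}
On the cycle, the Fourier transform for translations by two splits $P$ unitarily into $2\times2$ blocks.
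They are indexed by $\vartheta=2\pi l/N$ with $0\le l<N/2$.
A block has trace $2(1-p)^2+2p^2\cos2\vartheta$ and determinant $(2p-1)^2$.
Its eigenvalues are therefore the squares of the roots of
\begin{equation}\label{eq:sor}
\zeta^2-2p\zeta\cos\vartheta+2p-1 .
\end{equation}
The block $l=0$ is symmetric, with eigenvalues $1$ and $(2p-1)^2$.

Put $r_*=2p^*-1$, which is the value in the table.
At $p=p^*$ the discriminant of \eqref{eq:sor} is zero for $l=1$ and nonpositive for all $l\ne0$.
So all eigenvalues of these blocks have modulus $r_*$, and $r_C=r_*$.
For $p>p^*$, the determinant gives $r_C\ge2p-1>r_*$.
For $l=1$ and $\zeta=\sqrt{r_*}$, the expression \eqref{eq:sor} is strictly increasing in $p$ and vanishes at $p^*$.
For $p<p^*$ it therefore has a root larger than $\sqrt{r_*}$.
Thus $r_Q\ge r_C>r_*$ whenever $p\ne p^*$.

It remains to check condition (b) at $p=p^*$.
The singular values $s_1\ge s_2$ of a block with $l\ne0$ satisfy $s_1\le1$ and $s_1s_2=r_*^2$.
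Comparing Frobenius norms, the off-diagonal entry of its Schur form has modulus $s_1-s_2\le1-r_*^2$.
With $u=j\ln(1/r_*)$, we get for large $N$
\[
\|P^j-J\|\le r_*^j+jr_*^{j-1}(1-r_*^2)\le(1+3u)e^{-u}.
\]
Choose $j$ with $20\le u\le21$.
Then $1+3u\le e^{u/4}$, and $e^{-u}\ge N^{-1/12}$ for large $N$. So (b) holds.

The matrix of the path is the restriction of the matrix of the cycle $\mathbb Z_{2N}$ to the functions invariant under $x\mapsto-1-x$.
This reflection exchanges the blocks $l$ and $N-l$, so the restriction contains a copy of the block $l=1$.
The same argument applies with $2N$ in place of $N$.
\end{proof}

On the cycle, the optimal convergence factor per pairwise step is thus $1-(4\pi+o(1))/N^2$.
The optimal time-invariant values found in \cite{Jdisc}, for $N\le d^2+1$, are $1-(4\pi^2+o(1))/N^3$ per step.
Scheduling gains a factor asymptotic to $N/\pi$.

\subsection{Topologies Showing Sharpness}

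\emph{The cycle with $N=4$.}
Use the edges $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$ in this order, all with weight $(1-q)/2$, where $0<q<1$.
The matrix $P$ is symmetric with eigenvalues $1,q,q,q^2$, so $\sigma=q$.
On the two-dimensional module $S^{(2,2)}$, disjoint transpositions act identically. There
\[
T=\bigl(I-(1-q^2)A_2\bigr)\bigl(I-(1-q^2)A_1\bigr),
\]
where $A_1,A_2$ are rank-one orthogonal projections with $\operatorname{tr}A_1A_2=1/4$.
The singular values of $T$ satisfy $s_1s_2=q\cdot q^3$ and
\[
s_1^2+s_2^2=2q^4+\tfrac14(1-q^4)^2=q^2+q^6+\tfrac14(1-q^2)^4 .
\]
Hence $\sigma_Q\ge s_1>q$ for every $d\ge2$.
Unlike the time-invariant theorem of \cite{CLR}, the identity for schedules needs a lower bound on $N$.

\medskip
\emph{The hypercube.}
Let $V=\{0,1\}^n$ with $n\ge2$, and update the edges of the directions $1,\dots,n$ in turn.
Use weight $(1-s)/2$ in direction $n$, where $0\le s\le1$, and weight $1/2$ in the other directions.
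The Walsh basis diagonalizes $P$ and shows that $\sigma=s$.

On unordered pairs of vertices, let $g$ be the indicator of the $N/2$ edges of direction $1$.
Let $f$ be the indicator of the $N^2/4$ pairs that differ in the first coordinate.
Its mean is $\bar f=N/(2N-2)$.
Two tokens that start on an edge of direction $1$ differ in the first coordinate at all times, so $\langle g,T^*f\rangle=N/2$.
Functions on pairs involve only partitions with at most two rows.
Hence for every $d\ge2$,
\[
\sigma_Q\ge\frac{\langle g,T^*(f-\bar f)\rangle}{\|g\|\,\|f\|}=\frac{N-2}{2(N-1)}\sqrt{\frac2N}>\frac1{3\sqrt N}.
\]
So $\sigma_Q>\sigma$ for every $s\le\frac13N^{-1/2}$.
The threshold in Theorem~\ref{thm:main} is optimal up to its logarithmic factor.

\medskip
\emph{Long even cycles.}
By \eqref{eq:duhamel}, antisymmetric functions of two tokens evolve exactly by $P\otimes P$.
So $\|T\|_{(N-2,1,1)}$ is the product of the two largest singular values of $P-J$.
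For odd--even gossip on the cycle with $p=1/2$ and $N\ge6$, both equal $\cos(2\pi/N)$.
Thus $\beta\ge\sigma^2$, and the limiting exponent $2$ in Theorem~\ref{thm:second} is optimal.

\section{Conclusion}\label{sec:concl}

We have extended Aldous' spectral identity from a single generator to arbitrary schedules of independent pairwise swaps on large networks.
For $N\ge N_0$, the quantum and classical contraction factors coincide in every qudit dimension as long as the classical factor is at least $N^{-1/2}\ln^{19}N$.
The exponent of this threshold is optimal.
Within this range, the contraction of a quantum gossip protocol can be optimized with $N\times N$ matrices.
The same holds for the SLEM under the conditions of Corollary~\ref{cor:slem}.

Three questions remain open.
We have not computed $N_0$, and the value given by the proof is very large, while our only counterexample with $\sigma$ near one has $N=4$.
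We do not know whether the logarithmic factor in the threshold can be removed.
Finally, the proof relies on the independence of the swaps.
It does not cover time-varying versions of the update in \cite{Jdisc}, in which a single step chooses at random among several edges.

\end{document}
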